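# Finite-Delay Inversion of Random Complex Square Systems: A 1/d Error Law and the Square-Root Gain of Orthogonal Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of stable inversion decays exponentially in the delay $d$, and it has been suggested that a delay of four or five times the order $n$ suffices for most systems. We examine this rule on a unitarily invariant ensemble of stable complex systems with $m$ inputs and $m$ outputs, driven by white input. For $d>n$, the mean error variance per channel of the truncated inverse lies between $n/(2(d+n))$ and $n/(2(d-n))$. The orthogonal state partition of Naderi and Khorasani, used in its best coordinates, obeys the same bounds multiplied by an explicit factor. That factor is within 13% of $\sqrt{(n+2m)/(n(2m+1))}$. For fixed $m$ and $n\ll d\ll n^2$, with probability tending to one, every partition has error variance at least a constant times $n/d$, whereas the best linear estimator attains order $n^2/d^2$.

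## 1. Introduction

Reconstructing the input of a non-minimum phase (NMP) system requires a delay, and tracking with such a system requires preview. The designer must decide how much to allow.

The classical solution separates the stable and unstable modes of the inverse and truncates the anticausal response [2,3]. Marro and Zattoni [4] gave a geometric reconstruction scheme, and a recent algebraic treatment of stable inversion is [5]. Limits on performance with preview are studied in [6]. These works concern one given plant.

Naderi and Khorasani [1] recover the minimum phase (MP) states exactly, complete them *orthogonally* by NMP states, and estimate the latter with a backward FIR filter of length $d$. They suggest that $d=4n$ or $5n$ is nearly perfect in most cases. They also report an example in which they need half the delay used in [4]. This raises two questions. What error does such a delay give when the plant is drawn at random? And does the orthogonal partition have a systematic advantage?

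The closest mathematical work concerns non-normal random matrices. The zeros in our model follow a law found by Adhikari, Reddy, Reddy and Saha [7]. The error also depends on eigenvector overlaps, whose computation through the Schur form is due to Chalker and Mehlig [8]. Dubach [9,10] treated the spherical and truncated unitary ensembles, and we use the tridiagonal determinant method found in [10]. Our cancellation of cross terms adapts the degree argument of Rains [11]. Large powers of Ginibre matrices are studied in [12]. The additional difficulty here is that a matrix *pencil* must be restricted to a *random invariant subspace*. To our knowledge, neither the resulting square-root law nor the average inversion errors have been obtained before.

For the complex ensemble of Section 2, the main contributions are as follows.

1. We bound the mean error of the truncated inverse, and of the best partition, from both sides for all $n,m$ and $d>n$. The bounds agree as $d/n\to\infty$.
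2. We compute the limiting ratio of these two errors exactly. The orthogonal partition gains a factor of order $\sqrt{\min(m,n)}$.
3. For fixed $m$ and $n\ll d\ll n^2$, we show that the slow decay holds for most plants and that the best linear estimator avoids it.
4. For fixed $m$, we show that a guarantee for every input needs a delay of order at least $n^2$ for most plants.

Section 2 states the problems and Section 3 solves them. Section 4 treats tracking, Section 5 treats worst-case inputs, and Section 6 evaluates the formulas. Longer proofs are in the appendices.

## 2. Problem Statement

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $x\in\mathbb C^n$ and $u,y\in\mathbb C^m$. Put $K=-D^{-1}C$ and $\Gamma=A+BK$.

**Assumption 1.** $A$ is Schur stable, $(A,B)$ is reachable, $D$ is invertible, and $\Gamma$ has no eigenvalue at zero or on the unit circle.

Let $S=\Gamma^{-1}$. Then
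$$x(k)=S\big(x(k+1)-BD^{-1}y(k)\big),\qquad u(k)=Kx(k)+D^{-1}y(k).\tag{2}$$
The eigenvalues $\lambda_j$ of $S$ are the reciprocals of the transmission zeros. Put $\rho_j=|\lambda_j|^2$. Let $\mathcal V$ be the spectral subspace of the NMP zeros, which are those with $\rho_j<1$, and let $\Pi$ be its spectral projection.

A *partition* is any projection $P$ with range $\mathcal V$. Since $(I-P)\Gamma P=0$, the MP state $(I-P)x$ is the output of a stable causal filter driven by $y$. The associated estimator starts (2) from $(I-P)x(k+d)$ and runs it backward $d$ steps to obtain $\hat u(k)$.

The choice $P=\Pi$ truncates the anticausal impulse response of the inverse after $d$ terms. The scheme of [1], with $n_d=d$ and zero initial condition in the FIR filter, takes $P$ orthogonal in the given coordinates.

For white input with covariance $I$, let $J_d(P)$ be the steady-state variance of $u-\hat u$ per channel. Write
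$$J_d^{\rm mod}=J_d(\Pi),\qquad J_d^{\rm ort}=\min_PJ_d(P).$$
Let $J_d^{\rm opt}$ be the least such variance over all linear estimators that use the same data $y(j)$, $j<k+d$.

Every stable reachable system has *input-normal* coordinates, in which $AA^*+BB^*=I$. We use the invariant distribution in these coordinates.

**Assumption 2.** $[A\ B]$ consists of the first $n$ rows of a Haar unitary matrix $U$ of size $n+m$. Independently, $[C\ D]$ has independent standard complex Gaussian entries.

Assumption 1 then holds almost surely. Below, $\mathbb E$ and $\Pr$ refer to the plant.

**Problem 1.** Determine $\mathbb EJ_d^{\rm mod}$ and $\mathbb EJ_d^{\rm ort}$.

**Problem 2.** Determine whether their decay rate is also that of most plants, and compare it with $J_d^{\rm opt}$.

Matrix norms are Frobenius norms, and $\mathrm B$ is the beta function. We use the constants
$$\Lambda=\frac{n(2m+1)}{n+2m},\qquad \kappa=\frac{mn}{2\Lambda},\qquad \omega=\frac{mn(n+2m)}{2(4m^2-1)}.$$
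Note that $\frac12\min(n,2m+1)\le\Lambda\le\min(n,2m+1)$. The notation $n\ll d\ll n^2$ means $d/n\to\infty$ and $d/n^2\to0$.

## 3. Unknown Input Reconstruction

### 3.1 Partitioning of the states

**Proposition 1.** Let Assumption 1 hold. In input-normal coordinates,
$$mJ_d(P)=\|KS^dP\|^2.\tag{3}$$
The orthogonal partition in these coordinates attains $J_d^{\rm ort}$ for every $d$.

*Proof.* By (2), the error is $KS^dPx(k+d)$, and $x$ has covariance $I$. If $P_o$ is the orthogonal projection onto $\mathcal V$, then $PP_o=P_o$. Hence $\|KS^dP_o\|\le\|KS^dP\|$. ∎

Thus input-normal coordinates are the best ones for the scheme of [1].

### 3.2 Distribution of the zero dynamics

Let the columns of $W_1$ be a uniformly random orthonormal basis of $\ker[C\ D]$, and put $W_2=UW_1$. These are independent Haar isometries. Split $W_i$ into an upper $n\times n$ block $T_i$ and a lower block $C_i$. Then $\Gamma T_1=T_2$ and $KT_1=C_1$, so
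$$KS(zI-S)^{-1}=C_1(zT_2-T_1)^{-1}.\tag{4}$$

Take a generalized Schur form $T_i=QR_iZ^*$, with uniformly random eigenvalue order and phases. Let $\alpha_j,\beta_j$ be the diagonal entries of $R_1,R_2$. Then $\lambda_j=\alpha_j/\beta_j$, and the first $p$ columns of $Q$ span the eigenvectors of $S$ for $\lambda_1,\dots,\lambda_p$. Define
$$a=1-|\alpha|^2,\qquad b=1-|\beta|^2,\qquad d\sigma=\pi^{-2}(ab)^{m-1}d^2\alpha\,d^2\beta\quad(|\alpha|,|\beta|<1),$$
$$V_n=\prod_{i<j\le n}(\alpha_i\beta_j-\alpha_j\beta_i),\qquad h_i=\mathrm B(i,m)\,\mathrm B(n+1-i,m).$$

**Lemma 2.** Let Assumption 2 hold.

(a) The pairs $(\alpha_j,\beta_j)$ have density $|V_n|^2/(n!\prod_ih_i)$ with respect to $\sigma^{\otimes n}$.

(b) As an unordered family, the pairs $(|\alpha_j|^2,|\beta_j|^2)$ are distributed as independent pairs with laws ${\rm Beta}(i,m)\otimes{\rm Beta}(n+1-i,m)$, $1\le i\le n$.

(c) There are independent uniform unit vectors $\nu_j,\mu_j\in\mathbb C^m$, independent of the diagonals, with the following property. Put $G_j=I-(1+\bar\alpha_j)\nu_j\nu_j^*$. For $g\in\mathbb C^n$, define
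$$\eta_{n+1}=0,\qquad \eta_j=G_j\eta_{j+1}+\sqrt{a_j}\,\nu_jg_j.$$
Then
$$(R_1g)_j=\alpha_jg_j+\sqrt{a_j}\,\nu_j^*\eta_{j+1},\qquad C_1Zg=\eta_1.$$
The same holds for $R_2,C_2$, with $(\beta,b,\mu,\xi)$ in place of $(\alpha,a,\nu,\eta)$.

*Proof.* See Appendix A. Part (a) is in [7], and (b) is Kostlan's argument [13]. Part (c) is the usual cascade form of a lossless system, as in [14]. ∎

The next lemma shows that distinct zeros do not interfere on average once $d\ge n$.

**Lemma 3.** Under the law in Lemma 2(a), consider a sum over subsets $\mathcal I\subset\{1,\dots,n\}$,
$$\Phi(z,w)=\sum_{\mathcal I}\frac{f_{\mathcal I}(z\bar w)}{\prod_{k\in\mathcal I}(z-\lambda_k)(\bar w-\bar\lambda_k)}.$$
Suppose that each $f_{\mathcal I}$ is a polynomial whose coefficients depend only on the moduli $|\alpha_k|,|\beta_k|$. Let $O_{ij}$ be the double residue at $z=\lambda_i$, $\bar w=\bar\lambda_j$. If $i\ne j$ and $d\ge n$, then $(\lambda_i\bar\lambda_j)^{d-1}O_{ij}$ has mean zero given the moduli.

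*Proof.* The conditional density of the phases is proportional to $\prod_{k<l}|\lambda_k-\lambda_l|^2$. Multiplying $O_{ij}$ by it clears all denominators and leaves a polynomial of degree at most $n-2$ in $\bar\lambda_i$. After multiplication by $\lambda_i^{d-1}$, every monomial has zero average over the phase of $\lambda_i$. ∎

### 3.3 The mean reconstruction error

Let $H$ be the symmetric tridiagonal matrix of size $n-1$ with
$$H_{jj}=2j(n-j)+mn,\qquad H_{j,j+1}=-\sqrt{j(j+m+1)(n-j-1)(n-j+m)}.$$
For $\theta\in[0,1]^{n-1}$, put
$$F(\theta)=\frac{\det(H+2m\,{\rm diag}\,\theta)}{\det H},$$
with $F=1$ when $n=1$. For a Borel set $\Omega\subset(0,\infty)$, let $\theta_j(\Omega)=\Pr\{X/Y\in\Omega\}$, where $X\sim{\rm Beta}(j,m+1)$ and $Y\sim{\rm Beta}(n-j,m+1)$ are independent.

Call an index $j$ *active* if $\rho_j\in\Omega$. Let $P_\Omega$ be the orthogonal projection onto the span of the active eigenvectors of $S$.

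**Lemma 4.** Let Assumption 2 hold. There is a function $\phi_\Omega$ on $(0,1]$ such that, for all $d\ge n$,
$$\mathbb E\|KS^d\Pi P_\Omega\|^2=\int_{\Omega\cap(0,1)}\rho^{d-1}\phi_\Omega(\rho)\,d\rho,\tag{5}$$
and
$$\phi_\Omega(1)=\kappa F(\theta(\Omega)),\qquad \rho^{n-1}\le\frac{\phi_\Omega(\rho)}{\phi_\Omega(1)}\le\rho^{-n}.\tag{6}$$

*Proof.* See Appendix B. ∎

**Lemma 5.** The eigenvalues of $H$ are $i(i+2m+1)$, $1\le i\le n-1$. Consequently,
$$F(t\mathbf 1)=\prod_{i=1}^{n-1}(1+tx_i),\qquad x_i=\frac{2m}{i(i+2m+1)},\qquad F(\mathbf 1)=\Lambda.\tag{7}$$

*Proof.* Consider the Hahn-type operator on $\{1,\dots,n-1\}$ given by
$$(\mathcal Hf)_j=(j+m+1)(n-j-1)(f_j-f_{j+1})+(j-1)(n-j+m+1)(f_j-f_{j-1})+(2m+2)f_j.$$
It has the same diagonal as $H$ and the same products of opposite off-diagonal entries. It therefore has the same spectrum.

It maps $j^s$ to a polynomial of degree $s$ with leading coefficient
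$$s(s-1)+2(m+2)s+2m+2=(s+1)(s+2m+2).$$
Taking $0\le s\le n-2$ gives the eigenvalues. Finally, $1+x_i=\frac{(i+1)(i+2m)}{i(i+2m+1)}$, and the product telescopes. ∎

We can now solve Problem 1.

**Theorem 6.** Let Assumption 2 hold and let $d>n$. Then
$$\frac{n}{2(d+n)}\le\mathbb EJ_d^{\rm mod}\le\frac{n}{2(d-n)},\qquad \frac{\gamma n}{2(d+n)}\le\mathbb EJ_d^{\rm ort}\le\frac{\gamma n}{2(d-n)},$$
where $\gamma=F(\theta)/\Lambda$ and $\theta=\theta((0,1))$. For all $n$ and $m$,
$$\frac1{\sqrt\Lambda}\le\gamma\le\frac2{\sqrt\pi}\,\frac1{\sqrt\Lambda}.\tag{8}$$

*Proof.* Apply Lemma 4 with $\Omega=(0,\infty)$ for $J_d^{\rm mod}$ and with $\Omega=(0,1)$ for $J_d^{\rm ort}$. The error bounds follow from (3), (7) and $\kappa\Lambda=mn/2$.

The reversal $j\mapsto n-j$ preserves $H$ and sends $\theta$ to $\mathbf 1-\theta$. Hence $F(\theta)=F(\mathbf 1-\theta)$.

For positive semidefinite $X,Y$, the inequality $(H+X)^{-1}\preceq H^{-1}$ gives
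$$\frac{\det(H+X+Y)}{\det(H+X)}\le\frac{\det(H+Y)}{\det H}.$$
Thus $\Lambda=F(\mathbf 1)\le F(\theta)F(\mathbf 1-\theta)=F(\theta)^2$, which is the lower bound in (8).

Concavity of $\log\det$ gives $F(\theta)\le F(\frac12\mathbf 1)$. Since $x_i\le1/i$, Wallis' product yields
$$\frac{F(\theta)^2}{\Lambda}\le\prod_{i<n}\frac{(1+x_i/2)^2}{1+x_i}\le\prod_{i\ge1}\frac{(2i+1)^2}{2i(2i+2)}=\frac4\pi.\qquad∎$$

For a small target mean error, the orthogonal partition therefore needs about $1/\sqrt\Lambda$ of the delay of the truncated inverse.

### 3.4 The error for most systems

A mean can be dominated by rare plants. The next theorem shows that the order $n/d$ does not arise in that way.

**Theorem 7.** Let Assumption 2 hold, with $m$ fixed and $n\ll d\ll n^2$. For every $\varepsilon>0$, with probability tending to one, all partitions satisfy
$$J_d(P)\ge\frac{1-\varepsilon}{2(2m+1)}\,\frac nd.$$

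*Proof.* See Appendix C. ∎

By Theorem 6 and Markov's inequality, both $J_d^{\rm ort}$ and $J_d^{\rm mod}$ are then of order $n/d$ in probability. The same measurements allow a smaller error.

**Theorem 8.** Let Assumption 2 hold. For $d>n$,
$$\frac{\omega}{d+n}\le m\sum_{k>d}\mathbb EJ_k^{\rm opt}\le\frac{\omega}{d+n}\Big(1+\frac{2mn}{d-n}\Big).$$
If $m$ is fixed and $n\ll d\ll n^2$, then
$$\frac{d^2}{n^2}J_d^{\rm opt}\longrightarrow\frac1{2(4m^2-1)}\quad\text{in probability}.$$

*Proof.* See Appendix D. ∎

## 4. Inversion-Based Output Tracking

Let $G$ be the transfer matrix of (1), and let $\mathcal K$ be that of an estimator above. Its reconstruction error is $\|I-\mathcal KG\|_{L^2}^2/m$. Used as a feedforward controller with $d-1$ steps of preview, it tracks a white reference with error $\|I-G\mathcal K\|_{L^2}^2/m$.

For $m=1$ these errors coincide, so Theorems 6–8 apply directly to tracking. For $m>1$ they apply to the plant $G^T$ with controller $\mathcal K^T$.

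## 5. Transmission Zeros Near the Unit Circle

As with random polynomials [15], some zeros lie at distance of order $n^{-2}$ from the unit circle when $m$ is fixed. They limit every estimator in the worst case.

**Proposition 9.** Let Assumption 2 hold, $d\ge2$ and $0<\varepsilon<1$. The probability that some estimator, linear or not, uses only $y(j)$, $j<k+d$, and achieves $\|\hat u-u\|_2\le\varepsilon\|u\|_2$ for all $u\in\ell^2(\mathbb Z)$ is at most
$$\exp\Big(-\frac\omega n\big(1-\varepsilon^{2n/(d-1)}\big)\Big).$$
For fixed $m$ and $\varepsilon$, this tends to zero as $n\to\infty$ whenever $d=o(n^2)$.

*Proof.* Let $Sx=\lambda_jx$ with $x\neq0$ and $\rho_j<1$. Take $u(-k)=\lambda_j^kKx$ for $k\ge1$, and $u=0$ at other times. The output vanishes at negative times. Thus $\hat u(-k)$, for $k\ge d$, equals the estimate for the zero input, which must be zero. It follows that $\rho_j^{d-1}\le\varepsilon^2$.

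Hence no $\rho_j$ lies in $(\varepsilon^{2/(d-1)},1)$. By Lemma 2(b), the probability of this event is at most $e^{-N}$, where $N$ is the mean number of $\rho_j$ in that interval. Their intensity is at least $\omega\rho^{n-1}$ by (15), which gives the bound. ∎

## 6. Numerical Case Studies

The following values are evaluations of the formulas above.

**Case I.** For $n=m=1$, the variables $|\alpha|^2$ and $|\beta|^2$ are independent and uniform. Direct integration gives $\mathbb EJ_d^{\rm mod}=\mathbb EJ_d^{\rm ort}=\frac1d-\frac1{2(d+1)}$, in agreement with Theorem 6.

**Case II.** Let $m=1$, so that $\Lambda<3$. At $d=5n$, the best partition has mean error variance above $1/(12\sqrt3)$ for every $n$. This is a root-mean-square error above 21%. Reducing it to 1% by increasing the delay requires $d>2800n$. The leading term in Theorem 8 reaches 1% at $d\approx41n$.

**Case III.** Let $n=4$ and $m=2$, the dimensions of the comparison in [1]. Then $\Lambda=5/2$, $\theta=(23/28,\,1/2,\,5/28)$ and $\gamma\approx0.654$. At $d=20$,
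$$0.083\le\mathbb EJ_d^{\rm mod}\le0.125,\qquad 0.054\le\mathbb EJ_d^{\rm ort}\le0.082.$$

## 7. Conclusion

Although the error for each fixed plant decays exponentially, the mean error in this ensemble decays like $1/d$. A delay of $5n$ leaves a substantial error. The orthogonal partition of [1] has a systematic advantage in input-normal coordinates, and (8) determines its size within 13%.

The probabilistic results require Assumption 2. Real ensembles and strictly proper plants are not covered. Theorem 7 gives the typical order of the error, but we have not proved that $J_d^{\rm ort}$ concentrates at its mean.

## Appendix A. Proof of Lemma 2

We follow the approximation argument of [7]. Replace each $W_i$ by a matrix with density $f(W_i^*W_i)$, where $f$ is invariant under unitary conjugation and is supported near $I$. The generalized Schur Jacobian [7, equation (8)] is
$$dT_1\,dT_2={\rm const}\cdot|V_n|^2\,dR_1\,dR_2\,dQ\,dZ.$$
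The stacked matrices $\widetilde W_i=[R_i;\,C_iZ]$ therefore have joint density proportional to $|V_n|^2\prod_if(\widetilde W_i^*\widetilde W_i)$.

Omit the factor $|V_n|^2$ for the moment. The remaining density depends only on the Gram–Schmidt coefficients. Thus the orthonormalized column $j$ is uniform among unit vectors that are orthogonal to the earlier columns and vanish in positions $j+1,\dots,n$. These vectors form the unit sphere of a space of dimension $m+1$.

Now shrink the support of $f$ to $I$. A Haar pair almost surely has distinct eigenvalues, and there the uniform law on its Schur forms varies continuously. The limit is two independent copies of this column-by-column construction, weighted by $|V_n|^2$.

Let $[B';D']$ be an orthonormal basis of the complement of the first $j-1$ columns in $\mathbb C^{j-1}\oplus\mathbb C^m$, starting with $D'=I$. With its zero entries omitted, column $j$ is
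$$[\sqrt{a_j}B'\nu_j;\ \alpha_j;\ \sqrt{a_j}D'\nu_j].$$
Here $\alpha_j$ has density proportional to $a_j^{m-1}$, and $\nu_j$ is uniform and independent of it. The next basis can be taken as $[B'G_j;\ \sqrt{a_j}\nu_j^*;\ D'G_j]$. Iteration gives the formulas in (c). The weight $|V_n|^2$ affects only the diagonals, so the directions remain independent.

Finally, up to sign, $V_n=\det[\psi_i(\alpha_j,\beta_j)]$ with $\psi_i=\alpha^{i-1}\beta^{n-i}$. These monomials are $\sigma$-orthogonal with squared norms $h_i$, which gives the normalization in (a). Averaging $|V_n|^2$ over phases gives the permanent of $[|\psi_i(\alpha_j,\beta_j)|^2]$, which proves (b). ∎

## Appendix B. Proof of Lemma 4

**Step 1: integration formulas.** Let $g(z;\alpha,\beta)$ be a scalar or matrix function, invariant under a common rotation of $z$ and $\alpha$. Write $g_k=g(z;\alpha_k,\beta_k)$ and
$$\mathcal Q[g]=\frac1{(n-1)!\prod_ih_i}\int|V_{n-1}|^2\,g_1\cdots g_{n-1}\,d\sigma^{\otimes(n-1)}.$$
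This depends only on $\rho=|z|^2$. Put $\Delta=|z\beta-\alpha|^2$. At $z=\lambda_n$ we have $|V_n|^2=|V_{n-1}|^2|\beta_n|^{2n-2}\prod_{k<n}\Delta_k$. Therefore
$$n\,\mathbb E\Big[1_{\rho_n<1}\Big(\prod_{k<n}\frac{g_k}{\Delta_k}\Big)f(\rho_n,|\beta_n|^2)\Big]=\int_0^1\!\!\int_0^1\mathcal Q[g]\,f(\rho,r)\,r^n(1-\rho r)^{m-1}(1-r)^{m-1}dr\,d\rho.\tag{9}$$

Suppose each entry of $g$ is a sum of squared moduli of polynomials of degree at most one in $z$. Averaging over the phase of $z$ shows that the entries of $\mathcal Q[g]$ are polynomials in $\rho$ of degree at most $n-1$, with nonnegative coefficients. Hence, entrywise,
$$\rho^{n-1}\mathcal Q[g](1)\le\mathcal Q[g](\rho)\le\mathcal Q[g](1)\qquad(0<\rho\le1).\tag{10}$$

For scalar $g$, Andréief's identity gives
$$\mathcal Q[g]=\frac{\det\big[\int\chi_j\bar\chi_l\,g\,d\sigma\big]_{j,l<n}}{\prod_ih_i},\qquad \chi_j=\alpha^{j-1}\beta^{n-1-j}.$$
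Let $c$ be a bounded real function of the moduli, with mean $c_j$ under the $j$th law in Lemma 2(b). Since $\beta\chi_j=\psi_j$ and $\alpha\chi_j=\psi_{j+1}$, the Cauchy–Binet formula gives
$$\mathcal Q\big[(cz\beta-\alpha)\overline{(z\beta-\alpha)}\big]=\sum_{i=1}^n\frac{\rho^{i-1}}{h_i}\prod_{j<i}c_j.\tag{11}$$
Vandermonde's convolution gives $\sum_ih_i^{-1}=m^2\binom{n+2m}{2m+1}$. Consequently,
$$\mathrm B(n,2m)\sum_ih_i^{-1}=\kappa,\qquad \mathrm B(n+1,2m-1)\sum_ih_i^{-1}=\omega.\tag{12}$$

**Step 2: averaging the directions.** Order the Schur form so that the $p$ active indices come first. A uniform order has this property with probability $1/\binom np$. By symmetry of the density in Lemma 2(a), this Schur form is obtained by drawing the pairs from that density, moving the active pairs to the front, and applying Lemma 2(c). The same argument allows a marked active index to be placed at position $p$.

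Solve $(zR_2-R_1)g=e_l$ for $l\le p$. The vectors $\eta_j,\xi_j$ vanish for $j>l$, and
$$\eta_l=\frac{\sqrt{a_l}\,\nu_l}{z\beta_l-\alpha_l},\qquad \xi_l=\frac{\sqrt{b_l}\,\mu_l}{z\beta_l-\alpha_l}.$$
For $j<l$, eliminate $g_j$ and suppress the index $j$ on the parameters. This gives
$$\begin{pmatrix}\nu^*\eta_j\\ \mu^*\xi_j\end{pmatrix}=\frac1{z\beta-\alpha}\begin{pmatrix}1-z\bar\alpha\beta&-z\sqrt{ab}\\ \sqrt{ab}&\alpha\bar\beta-z\end{pmatrix}\begin{pmatrix}\nu^*\eta_{j+1}\\ \mu^*\xi_{j+1}\end{pmatrix}.\tag{13}$$
The components of $\eta$ orthogonal to $\nu$, and of $\xi$ orthogonal to $\mu$, are unchanged.

Let $\mathbb E'$ denote expectation given the diagonals, and set
$$X_j=\sum_{l\le p}\mathbb E'\begin{pmatrix}\eta_j(w)^*\eta_j(z)\\ \xi_j(w)^*\xi_j(z)\end{pmatrix}.$$
Put $q=z\bar w$, and extend $\Delta$ to $(z\beta-\alpha)\overline{(w\beta-\alpha)}$. The vectors $\nu,\mu$ are independent, centered and have covariance $I/m$. So (13) gives $X_{p+1}=0$ and
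$$X_j=\Big(I+\frac{N_j}{\Delta_j}\Big)X_{j+1}+\frac1{\Delta_j}\binom{a_j}{b_j},\qquad N=\frac1m\begin{pmatrix}a(1-q|\beta|^2)&qab\\ ab&b(q-|\alpha|^2)\end{pmatrix}.\tag{14}$$

**Step 3: residues.** Write
$$KS(zI-S)^{-1}P_\Omega=\sum_{j\le p}\frac{M_j}{z-\lambda_j},\qquad\text{so that}\qquad KS^d\Pi P_\Omega=\sum_{j\le p,\ \rho_j<1}\lambda_j^{d-1}M_j.$$
By (4), the first entry of $X_1$ has double residues $\mathbb E'\,{\rm tr}(M_iM_j^*)$. By (14), it has the form required in Lemma 3. The cross terms therefore have mean zero. They are integrable by the Cauchy–Schwarz inequality and the finiteness of the diagonal sum computed next.

The norm of $M_j$ does not depend on the ordering, so place $j$ at position $p$. Then
$$\mathbb E'\|M_p\|^2=\frac1{|\beta_p|^2}\,(1,0)\prod_{k<p}\Big(I+\frac{N_k}{\Delta_k}\Big)\binom{a_p}{b_p}\qquad(z=w=\lambda_p).$$
Let $\epsilon$ be the indicator of an active pair. Formula (9) now gives (5), with the bounded function
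$$\phi_\Omega(\rho)=(1,0)\,\mathcal Q[\Delta I+\epsilon N]\int_0^1\binom{1-\rho r}{1-r}r^{n-1}(1-\rho r)^{m-1}(1-r)^{m-1}dr.$$

**Step 4: bounds and boundary value.** Since $1-r\le1-\rho r$, both components of the last integral lie between $\mathrm B(n,2m)$ and $\rho^{-n}\mathrm B(n,2m)$. At $z=w$, the diagonal entries of $\Delta I+N$ are
$$(1-\tfrac1m)\Delta+\tfrac1m|1-z\bar\alpha\beta|^2,\qquad (1-\tfrac1m)\Delta+\tfrac1m|z-\alpha\bar\beta|^2.$$
Thus (10) applies and proves the inequalities in (6).

At $z=w=1$, the vector $(1,1)^T$ is an eigenvector of $N$ with eigenvalue $2ab/m$. Hence
$$\phi_\Omega(1)=\mathrm B(n,2m)\,\mathcal Q\big[|\beta-\alpha|^2+2\epsilon ab/m\big].$$
The matrix in Andréief's identity is $L+{\rm diag}(v_j\theta_j(\Omega))$, where $L$ is symmetric tridiagonal and
$$L_{jj}=h_j+h_{j+1},\qquad L_{j,j+1}=-h_{j+1},\qquad v_j=\tfrac2m\mathrm B(j,m+1)\mathrm B(n-j,m+1).$$
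The beta recurrences give
$$2mh_j=v_j(j+m)(n-j),\qquad 2mh_{j+1}=v_j\,j(n-j+m).$$
It follows that $H_{jl}=2mL_{jl}/\sqrt{v_jv_l}$. Also, $\det L/\prod_ih_i=\sum_ih_i^{-1}$ by (11). Together with (12), this gives $\phi_\Omega(1)=\kappa F(\theta(\Omega))$. ∎

## Appendix C. Proof of Theorem 7

Take $\Omega=(1-\tau,1)$ with $\tau=(nd)^{-1/2}$, so that $n\tau\to0$ and $d\tau\to\infty$. Place the $p$ active indices first, in random order. Define $m\times p$ matrices by their columns,
$$\mathcal E_l=KS^dQe_l,\qquad \mathcal F_l=\lambda_l^{d-1}\beta_l^{-1}\sqrt{a_l}\,G_1\cdots G_{l-1}\nu_l.$$
Every partition satisfies $PP_\Omega=P_\Omega$, so $mJ_d(P)\ge\|\mathcal E\|^2$. Since $\kappa/m\sim n/(2(2m+1))$, it suffices to prove that $d\|\mathcal E\|^2/\kappa\to1$ in probability.

**Step 1: the mean of $\|\mathcal E\|^2$.** For $X\sim{\rm Beta}(j,m+1)$, the variable $-\log X$ has an independent exponential summand of rate $j$. Its density is therefore at most $n$, and $\theta_j(\Omega)\le n|\log(1-\tau)|\to0$. Monotonicity of $F$, formula (7) and $\sum_ix_i\le4m$ give $F(\theta(\Omega))\to1$. By Lemma 4, $\mathbb E\|\mathcal E\|^2\sim\kappa/d$.

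**Step 2: concentration of $\|\mathcal F\|^2$.** Put
$$s=\sum_{l\le p}\rho_l^{d-1}\frac{a_l}{|\beta_l|^2},\qquad \delta=\sum_{l\le p}a_l.$$
The singular values of $G_k$ lie in $[|\alpha_k|,1]$, so $(1-\delta)s\le\|\mathcal F\|^2\le s$. By (9) and (6),
$$\mathbb Es=\int_\Omega\rho^{d-1}\phi_\emptyset\,d\rho\sim\frac\kappa d,\qquad \mathbb E\delta\le\int_\Omega\phi_\emptyset\,d\rho=O(n\tau).$$
By Lemma 2(b), the variance of $s$ is at most the expected sum of the squares of its terms. Formulas (9)–(12) bound this by
$$\frac{\mathrm B(n-1,2m+1)\sum_ih_i^{-1}}{2d-n}=\frac{2m\kappa}{(n-1)(2d-n)}=o(\kappa^2/d^2).$$
Thus $d\|\mathcal F\|^2/\kappa\to1$ in probability.

**Step 3: comparison.** By (4), $\mathcal E_l$ is the sum of the residues of $z^{d-1}\eta_1(z)$ for the right-hand side $e_l$. Average its inner product with $\mathcal F_l$ over the directions, using (13). Each $k<l$ contributes the factor
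$$1-\frac1m-\frac{\alpha_k}{m}\,\frac{1-z\bar\alpha_k\beta_k}{z\beta_k-\alpha_k}=1-\frac{a_k}m\,\frac z{z-\lambda_k}.$$
Therefore
$$\mathbb E'\mathcal F_l^*\mathcal E_l=\frac{a_l\bar\lambda_l^{d-1}}{|\beta_l|^2}\sum{\rm Res}\ \frac{z^{d-1}}{z-\lambda_l}\prod_{k<l}\Big(1-\frac{a_k}m\frac z{z-\lambda_k}\Big).$$
For $k<l$, the residue at $\lambda_k$, multiplied by $\prod_{i<j}(\lambda_i-\lambda_j)$, is a polynomial divisible by $\lambda_k^d$. The conjugate Vandermonde factor has degree $n-1<d$ in $\bar\lambda_k$. This residue therefore contributes zero to the mean.

For the residue at $\lambda_l$, generate the order by independent uniform labels in $[0,1]$, and condition on the label $t$ of the marked index. Each other index precedes it independently with probability $t$. Formula (9) then applies with the function in (11) and $c=1-t\epsilon a/m$. Since
$$\prod_{j<i}c_j\ge1-\sum_j(1-c_j)\ge1-\mathbb E\delta,$$
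we obtain $\mathbb E\,{\rm tr}(\mathcal F^*\mathcal E)\ge(1-\mathbb E\delta)\,\mathbb Es$.

Combining the three steps gives $\mathbb E\|\mathcal E-\mathcal F\|^2=o(\kappa/d)$, and the claim follows. ∎

## Appendix D. Proof of Theorem 8

Identify linear functionals of the past white input with $\ell^2$. The orthogonal complement of the functionals generated by $y(j)$, $j<0$, is the space of past inputs with zero output. By (2), this space is
$$\mathcal M=\{(KS^kx)_{k\ge1}:x\in\mathcal V\}.$$
Thus $mJ_k^{\rm opt}=\sum_l|f_l(k)|^2$ for any orthonormal basis $(f_l)$ of $\mathcal M$. If $\mathsf T$ is the left shift, then
$$t_d:=m\sum_{k>d}J_k^{\rm opt}=\|\mathsf T^d|_{\mathcal M}\|^2.$$

In this appendix, sums and products over zeros include only the NMP zeros. Let $\mathcal M_0$ be the span of the scalar sequences $(\lambda_j^k)_{k\ge1}$, and put
$$t_d^0=\|\mathsf T^d|_{\mathcal M_0}\|^2,\qquad s_d=\sum_j\rho_j^d.$$
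The difference $t_d-s_d$ is the squared norm of the strictly triangular part of a Schur form of $\mathsf T^d|_{\mathcal M}$. Since $\mathcal M$ is an invariant subspace of $\mathcal M_0\otimes\mathbb C^m$, this Schur form extends to the larger space. Hence
$$0\le t_d-s_d\le m(t_d^0-s_d).$$

By (9) and (11), the intensity of the $\rho_j$ on $(0,1)$ is $w(\rho)\sum_{i=1}^n\rho^{i-1}/h_i$, where
$$w(\rho)=\int_0^1r^n(1-\rho r)^{m-1}(1-r)^{m-1}dr,\qquad 1\le\frac{w(\rho)}{w(1)}\le\rho^{-n-1}.$$
By (12),
$$w(\rho)\sum_{i=1}^n\frac{\rho^{i-1}}{h_i}\ge\omega\rho^{n-1},\qquad\text{so}\qquad \mathbb Es_d\ge\frac\omega{d+n}.\tag{15}$$

Inverting the Cauchy Gram matrix of $\mathcal M_0$ gives $t_d^0=\sum_{i,j}(\lambda_i\bar\lambda_j)^dO_{ij}$, with the overlaps of [10, equations (34)–(35)]:
$$O_{jj}=\prod_{k\ne j}\Big|\frac{1-\bar\lambda_k\lambda_j}{\lambda_j-\lambda_k}\Big|^2,$$
$$O_{ij}=-\frac{(1-\rho_i)(1-\rho_j)}{|\lambda_i-\lambda_j|^2}\prod_{k\ne i,j}\Big(1+\frac{(1-\lambda_i\bar\lambda_j)(1-\rho_k)}{(\lambda_i-\lambda_k)(\bar\lambda_j-\bar\lambda_k)}\Big)\qquad(i\neq j).$$
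The off-diagonal terms have mean zero by Lemma 3, applied with $f_{\mathcal I}(q)=(1-q)^{|\mathcal I|-2}\prod_{k\in\mathcal I}(1-\rho_k)$ for sets of at least two NMP indices.

For the diagonal terms, use (9) with $g=|\beta|^2|1-\bar\lambda z|^2$ on NMP pairs and $g=\Delta$ on the others. On $|z|=1$ we have $g=\Delta$. Thus (10)–(12) give
$$\mathbb Et_d^0\le\omega\int_0^1\rho^{d-n-1}d\rho=\frac\omega{d-n}.$$
This proves the finite bounds.

Now let $m$ be fixed and $n\ll d\ll n^2$. Then $\mathbb Es_d\sim\omega/d\to\infty$, and ${\rm Var}\,s_d\le\mathbb Es_d$ by Lemma 2(b). Also $\mathbb E(t_d-s_d)=o(\omega/d)$. Hence $dt_d/\omega\to1$ in probability.

Finally, $J_k^{\rm opt}$ is nonincreasing in $k$. With $\ell=\lfloor\varepsilon d\rfloor$,
$$\frac{t_d-t_{d+\ell}}{\ell}\le mJ_d^{\rm opt}\le\frac{t_{d-\ell}-t_d}{\ell}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. This gives $md^2J_d^{\rm opt}/\omega\to1$ in probability, which is the stated limit. ∎
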